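# The Seen Determines the Expected Unseen up to $(2n+2)^{-n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The *missing mass* is the probability of the classes that do not occur in a sample of size $n$. Lee and Böhme expressed its expectation through the expected frequencies of frequencies, up to a remainder. That remainder decays exponentially for a fixed nondegenerate distribution, but its worst case is $1$. We show that the best possible worst-case remainder is $(1+O(n^{-1/2}))(2n+2)^{-n}$, with no restriction on the number of classes. This improves the bound obtainable from Newton's identities by a factor $(2e)^{n+o(n)}$. It also shows that a conjecture of Ye, Liu and Deng on power sums is true asymptotically, although false in its exact form. We further give a closed formula whose remainder is at most $n^{-n}$ and never exceeds that of Lee and Böhme. For linear formulas, the optimal remainder is $(2-o(1))4^{-n}$. All results extend to the total mass of the classes seen $k$ times.

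## 1 Introduction

Suppose two populations produce, on average, the same number of singletons, doubletons, and so on. How different can their expected unseen portions be? The answer limits the accuracy of every formula that infers the unseen from these averages. We determine it, including the leading constant.

### 1.1 Background

Let $p=(p_x)$ be a distribution on an arbitrary finite number of classes, and draw $n$ independent samples. Let $\Phi_j$ be the number of classes seen exactly $j$ times. Let $M_k$ be the total probability of the classes seen exactly $k$ times, so that $M_0$ is the missing mass. Then

$$f_j:=\mathbb E[\Phi_j]=\binom nj\sum_x p_x^j(1-p_x)^{n-j},\qquad \mathbb E[M_k]=\binom nk\sum_x p_x^{k+1}(1-p_x)^{n-k}.$$

Throughout, $0\le k\le n$, $N=n+1$, $f=(f_1,\dots,f_n)$, and $P_j=\sum_xp_x^j$.

**The alternating formula.** Refining the work of Good (1953), Lee and Böhme (2025, Theorem 1.1) proved

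$$\mathbb E[M_k]=L_k(f)+(-1)^{n-k}\binom nkP_N,\qquad L_k(f)=\binom nk\sum_{j=k+1}^n(-1)^{j-k-1}\frac{f_j}{\binom nj}.\tag{1}$$

The factor $P_N$ approaches $1$ when one class dominates.

**Extrapolating power sums.** The closest bounds we know come from quantum information. Shin et al. (2024, Lemma 2) use Newton's identities to predict higher power sums from lower ones with factorially small error. For one step, this method recovers $P_N$ from $P_1,\dots,P_n$ with error $Ne_N(p)\le1/n!$, where $e_N$ is the elementary symmetric polynomial. In the other direction, Ye, Liu and Deng (2025, Lemma 36) use Chebyshev polynomials to build two distributions that share $P_1,\dots,P_n$ and differ by $2(2n+2)^{-n}$ in $P_N$. They conjecture in their Section 1.2 that this gap is optimal. The two bounds are exponentially far apart.

**Moment methods.** Harris (1959) applied moment problems to sample coverage. Ursell (1959) and Acevedo et al. (2023) describe the multiplicity patterns of vectors that extremize one power sum when the preceding ones are fixed. Like Acevedo et al., we use second-order optimality conditions, but we optimize over two vectors at once.

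### 1.2 Contribution of the Paper

The smallest remainder that any replacement for Eqn. (1) can guarantee is

$$\varepsilon_{n,k}=\inf_{\Psi:\mathbb R^n\to\mathbb R}\ \sup_p\ \bigl|\mathbb E[M_k]-\Psi(f)\bigr|.$$

Write $\varepsilon_{n,k}(S)$ for the same quantity when $p$ has at most $S$ classes. Our main result is the following.

**Theorem 1.1.** *For all $n\ge3$,*

$$\frac{\binom nk}{(2n+2)^n}<\varepsilon_{n,k}\le\Bigl(1-\frac4{n^{3/2}}\Bigr)^{-(n+1)}\frac{\binom nk}{(2n+2)^n}.$$

*In particular, $\varepsilon_{n,k}=(e^{-1}+O(n^{-1/2}))\binom nk(2n)^{-n}$, uniformly in $k$. Moreover, for every $n\ge1$, $\varepsilon_{n,k}(S)$ equals $\binom nk(2n+2)^{-n}$ if $S=n+1$ and is strictly larger if $S\ge n+2$.*

The non-strict lower bound follows from the construction of Ye, Liu and Deng. Our contributions are the upper bounds and the strictness.

The optimal $\Psi$ is defined by an optimization. We also give a closed formula, which is at least as accurate as Eqn. (1) on every distribution.

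**Theorem 1.2.** *With the function $\Gamma(f)$ of Section 3.1,*

$$\mathbb E[M_k]=L_k(f)+(-1)^{n-k}\binom nk\bigl(\Gamma(f)+\rho\bigr),\qquad 0\le\rho\le\min\{P_N,\ n^{-n}\}.$$

*If $p$ takes at most $n/2$ distinct positive values, then $\rho=0$.*

Both formulas are nonlinear in $f$. Our last result shows that this is necessary, and determines how small the bias of an estimator can be.

**Theorem 1.3.** *The linear estimator $\hat M_k^C$ of Section 3.2 has absolute bias at most $2\binom nk4^{-n}$ for every $p$. The smallest worst-case remainder of an affine function of $f$ is $(2-o(1))\binom nk4^{-n}$, uniformly in $k$. Every estimator of $M_k$, linear or not, has worst-case absolute bias at least $\frac12\binom nk4^{-n}$.*

## 2 Distributions with the Same Expected Frequencies

### 2.1 From Frequencies to Power Sums

The families $t^j(1-t)^{n-j}$ and $t^j$, for $1\le j\le n$, are bases of the same space. Hence $f$ and $(P_1,\dots,P_n)$ determine each other. Explicitly,

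$$P_j=\binom nj^{-1}\sum_{i=j}^n\binom ijf_i.\tag{2}$$

Let $\Delta_n(S)$ be the maximum of $P_N(p)-P_N(q)$ over probability vectors $p,q\in\mathbb R^S$ that share $P_1,\dots,P_n$. It is attained by compactness. Given $f$, the best prediction is the midpoint of the range of compatible values of $\mathbb E[M_k]$. By Eqn. (1),

$$\varepsilon_{n,k}(S)=\tfrac12\binom nk\Delta_n(S),\qquad\varepsilon_{n,k}=\tfrac12\binom nk\sup_S\Delta_n(S).\tag{3}$$

**Matched pairs.** It is convenient to drop the normalization. Call $p,q\in[0,\infty)^S$ a *matched pair* if they share $P_1,\dots,P_n$ and their *gap* $\gamma=P_N(p)-P_N(q)$ is positive. Their *mass* is $\sigma=P_1(p)=P_1(q)$. By scaling, $\gamma/\sigma^N\le\Delta_n(S)$. We call the pair *extremal* if equality holds.

To a matched pair, associate the signed measure and integer-valued function

$$\mu=\sum_{x=1}^S(\delta_{p_x}-\delta_{q_x}),\qquad D(t)=\mu((t,\infty))\quad(t\ge0).$$

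The measure $\mu$ annihilates polynomials of degree at most $n$. Since $\int Q\,d\mu=\int_0^\infty Q'D\,dt$ for every polynomial $Q$, the function $D$ is orthogonal to polynomials of degree below $n$, and

$$\int_0^\infty AD\,dt=\gamma/N\quad\text{for every monic $A$ of degree $n$}.\tag{4}$$

Consequently, $\mu$ has at least $N$ sign changes and $D$ has at least $n$. Otherwise, the polynomial with one simple zero at each sign change would contradict orthogonality.

If $\mu$ has exactly $N+1$ atoms $x_0,\dots,x_N$, then integrating $\prod_{j\ne i}(t-x_j)$ gives

$$\mu(\{x_i\})\prod_{j\ne i}(x_i-x_j)=\gamma.\tag{5}$$

**The Chebyshev pair.** We recall the example of Ye, Liu and Deng in a convenient scaling. Put $y_i=2-2\cos(i\pi/N)$. Among $y_0,\dots,y_{2N-1}$, let $p$ consist of those with $i\equiv N\pmod 2$, and let $q$ consist of the others.

The expression $(2-2\cos\vartheta)^j$ is a trigonometric polynomial with top term $2(-1)^j\cos j\vartheta$. Its alternating sum over these $2N$ angles therefore vanishes for $j<N$ and equals $4N$ for $j=N$. So this is a matched pair with

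$$\gamma=4N,\qquad\sigma=2N,\qquad\mu=\sum_{i=0}^N(-1)^{N-i}\,2\kappa_i\,\delta_{y_i},$$

where $\kappa_0=\kappa_N=\frac12$ and $\kappa_i=1$ otherwise. In particular,

$$\Delta_n(S)\ge2(2N)^{-n}\quad\text{for }S\ge N.\tag{6}$$

For this pair, $|D|$ is the indicator of $[0,4)$. Rescaling Eqn. (4) yields the classical Korkin–Zolotarev inequality

$$\int_0^L|A|\,dt\ge4(L/4)^N\quad\text{for every monic $A$ of degree $n$}.\tag{7}$$

### 2.2 The Shape of an Extremal Pair

However large $S$ is, an extremal pair uses only $N$ distinct positive values.

**Lemma 2.1.** *Let $S\ge N$.*

*(a) For an extremal pair, $\mu$ has exactly $N+1$ atoms $0=x_0<x_1<\dots<x_N$. On the intervals $(x_{i-1},x_i)$, the function $D$ alternates in sign and has integer absolute values $d_i\ge1$. Hence $|\mu(\{x_i\})|=d_i+d_{i+1}$, where $d_0=d_{N+1}=0$.*

*(b) If $S>N$, the Chebyshev pair padded with zeros is not extremal.*

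Appendix A contains the proof.

### 2.3 The Mass of an Extremal Pair

Fix $S\ge N$ and scale an extremal pair so that $\gamma=4N$. Then $\Delta_n(S)=4N/\sigma^N$. We show that $\sigma$ cannot be much smaller than the Chebyshev value $2N$.

**The largest atom.** Take $A=\prod_{i=1}^n(t-x_i)$. By Lemma 2.1, $AD$ has constant sign and $|D|\ge1$ on $(0,x_N)$. Eqns. (4) and (7) give $4\ge4(x_N/4)^N$, so

$$x_N\le4.\tag{8}$$

**An identity for the mass.** For distinct $i,j\in\{0,\dots,N\}$, define

$$r_i=\frac{d_i+d_{i+1}}{2\kappa_i}\ge1,\qquad c_i=\kappa_i(4-y_i)\ge0,\qquad u_{ij}=\frac{x_i-x_j}{y_i-y_j}>0.$$

Let $\psi(u)=u-1-\log u\ge0$.

**Lemma 2.2.**

$$n(\sigma-2N)=n\sum_i\kappa_i(r_i-1)x_i+\sum_{i<j}(c_i+c_j)\psi(u_{ij})+\frac N2(4-x_N)-\sum_ic_i\log r_i.\tag{9}$$

*Proof.* Applying Eqn. (5) to both pairs gives $\prod_{j\ne i}u_{ij}=1/r_i$. Therefore

$$\sum_{i<j}(c_i+c_j)\log u_{ij}=-\sum_ic_i\log r_i.\tag{10}$$

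The points $y_1,\dots,y_n$ are the zeros of the shifted Chebyshev polynomial of the second kind, $U(t)=U_n(1-t/2)$. It satisfies

$$t(4-t)U''+3(2-t)U'+n(n+2)U=0.$$

At a zero we have $U''(y_i)/U'(y_i)=2\sum_{1\le j\le n,\,j\ne i}(y_i-y_j)^{-1}$. The differential equation thus gives Stieltjes' equilibrium relation

$$\sum_{0\le j\le N,\ j\ne i}\frac{\kappa_i+\kappa_j}{y_i-y_j}=0\qquad(1\le i\le n).$$

Now $c_i+c_j=(\kappa_i+\kappa_j)(4-y_i)+\kappa_j(y_i-y_j)$. Using also $y_N=4$ and $\sum_j\kappa_j=N$, we get

$$\sum_{j\ne i}\frac{c_i+c_j}{y_i-y_j}=N-\kappa_i\qquad(1\le i\le N).$$

Since $x_0=y_0=0$ and $\sum_i\kappa_iy_i=2N$, it follows that

$$\sum_{i<j}(c_i+c_j)(u_{ij}-1)=\sum_{i=1}^N(N-\kappa_i)(x_i-y_i)=n\Bigl(\sum_i\kappa_ix_i-2N\Bigr)+\frac N2(x_N-4).$$

The vectors of an extremal pair share no positive value (Appendix A, Step 1). Hence $\sigma=\frac12\int t\,d|\mu|=\sum_i\kappa_ir_ix_i$. Subtracting Eqn. (10) from the last display and rearranging proves the claim. ∎

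**Bounding the negative term.** By Eqn. (8), only the last term of Eqn. (9) can be negative. Write $\log_+=\max(\log,0)$. For $a,c,u>0$ and $r\ge1$,

$$a(r-1)u+c\,\psi(u)-c\log r\ \ge\ -c\log_+(c/a).\tag{11}$$

Indeed, with $b=1+a(r-1)/c$, the left side equals $c\,\psi(bu)+c\log(b/r)$, and $b/r\ge\min(1,a/c)$.

Put $a_j=ny_j$. For $1\le j\le n$, the $j$-th term of the first sum in Eqn. (9), including the factor $n$, is $a_j(r_j-1)u_{0j}$. We distinguish three cases.

- For $j=N$, there is no negative contribution, because $c_N=0$.
- For $2\le j\le n$, we use the term $c_j\psi(u_{0j})$ of the second sum. Eqn. (11) bounds the combined contribution below by $-4\log_+(4/a_j)$.
- The indices $0$ and $1$ are treated together, using the term $(c_0+c_1)\psi(u_{01})$. Since $r_0=d_1$ and $r_1\ge(d_1+1)/2$,
$$a_1(r_1-1)\ge\tfrac{a_1}2(r_1-1)+\tfrac{a_1}4(r_0-1).$$
Two applications of Eqn. (11), with $c_1\le4$ and $c_0=2$, give the lower bound $-6\log_+(8/a_1)$.

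Let $J=N/\sqrt n\ge2$ and $m=\lfloor J\rfloor$. Since $y_j=4\sin^2(j\pi/2N)\ge4j^2/N^2$, we have $4/a_j\le(J/j)^2$. Hence

$$n(2N-\sigma)\le6\log(2J^2)+8\sum_{j\ge2}\log_+\frac Jj=\log64+4\log J+8\log\frac{J^m}{m!}.$$

Stirling's inequality and $J\le2m$ give

$$\frac{J^m}{m!}\le\frac{(eJ/m)^m}{\sqrt{2\pi m}}\le\frac{e^J}{\sqrt{\pi J}}.$$

Therefore $n(2N-\sigma)\le8J+\log(64/\pi^4)\le8J$, that is,

$$\sigma\ge2N\bigl(1-4n^{-3/2}\bigr).\tag{12}$$

**Proof of Theorem 1.1.** For $n\ge3$, the right side of Eqn. (12) is positive. So for all $S\ge N$,

$$\Delta_n(S)\le2(2N)^{-n}\bigl(1-4n^{-3/2}\bigr)^{-N}.$$

Since $\Delta_n(S)$ is nondecreasing in $S$, Eqn. (3) gives the upper bound.

Now let $n\ge1$. If $S=N$, then $2\sum_id_i=\sum_i|\mu(\{x_i\})|\le2N$, so $d_1=\dots=d_N=1$ and every $r_i=1$. Eqn. (9) then gives $\sigma\ge2N$, and Eqn. (6) is an equality. If $S>N$, Eqn. (6) is strict by Lemma 2.1(b). Eqn. (3) turns these facts into the remaining claims. ∎

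## 3 Explicit Formulas and Estimators

### 3.1 A Formula with Superexponentially Decaying Remainder

We apply the classical Gauss quadrature bound (Gauss–Radau for odd $n$) to $P_N$, and control its error by a trace argument. Let $l=\lfloor n/2\rfloor$ and $h=N-2l\in\{1,2\}$. Define

$$K=(P_{h+i+j})_{0\le i,j<l},\qquad b=(P_{h+l+i})_{0\le i<l},\qquad\Gamma(f)=b^\top K^+b.$$

Here $K^+$ is the pseudoinverse, and $\Gamma=0$ if $l=0$. Only $P_1,\dots,P_n$ occur, so Eqn. (2) makes $\Gamma$ an explicit function of $f$.

**Proof of Theorem 1.2.** By Eqn. (1), the identity holds with $\rho=P_N-\Gamma(f)$. By least squares,

$$\rho=\min_{A\text{ monic},\ \deg A=l}\ \sum_xp_x^hA(p_x)^2\ge0.$$

The choice $A=t^l$ gives $\rho\le P_N$. Let $V$ be the set of distinct positive values of $p$. If $|V|\le l$, choose $A$ vanishing on $V$ to get $\rho=0$.

Otherwise, the symmetric probability measure $\nu=\frac12\sum_xp_x(\delta_{\sqrt{p_x}}+\delta_{-\sqrt{p_x}})$ has more than $n$ atoms. Let $\phi_0,\dots,\phi_n$ be its monic orthogonal polynomials, and put $\zeta_i=\|\phi_i\|^2/\|\phi_{i-1}\|^2$. By symmetry, $\phi_n(t)=t^{h-1}A(t^2)$ for some monic $A$ of degree $l$. Thus

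$$\rho\le\|\phi_n\|^2=\zeta_1\cdots\zeta_n.$$

Multiplication by $t$ on $L^2(\nu)$ has the simple eigenvalues $\pm\sqrt v$, $v\in V$. In the orthonormal polynomial basis, it has the entry $\sqrt{\zeta_i}$ at positions $(i-1,i)$ and $(i,i-1)$. Comparing squared Frobenius norms gives

$$2\sum_{i=1}^n\zeta_i\le2\sum_{v\in V}v\le2.$$

The AM–GM inequality now yields $\rho\le n^{-n}$. ∎

### 3.2 An Estimator with Uniformly Small Bias

Tapering an alternating series by tail probabilities is familiar from Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016). Reducing bias with Chebyshev polynomials is familiar from Wu and Yang (2019). Here the two devices coincide.

The numbers $\pi_i=2^{1-2n}\binom{2n}{2i}$, $0\le i\le n$, sum to $1$. Define

$$\theta_j=\mathbf 1(j>k)-\sum_{i<j}\pi_i,\qquad\hat M_k^C=\binom nk\sum_{j=1}^n(-1)^{j-k-1}\theta_j\frac{\Phi_j}{\binom nj}.$$

**Bias.** Let $b_i(t)=t^{i+1}(1-t)^{n-i}$, so that $t^j(1-t)^{n-j}=b_j+b_{j-1}$. Since $\theta_0=\theta_{n+1}=0$,

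$$\sum_{j=1}^n(-1)^{j-k-1}\theta_j(b_j+b_{j-1})=\sum_{i=0}^n(-1)^{i-k}(\theta_{i+1}-\theta_i)b_i=b_k-(-1)^k\sum_{i=0}^n(-1)^i\pi_ib_i.$$

Expanding $\cos2n\vartheta$ with $t=\sin^2\vartheta$ shows that the last sum is $2^{1-2n}\,t\,T_n(1-2t)$, where $T_n$ is the Chebyshev polynomial of the first kind. Therefore

$$\bigl|\mathbb E[\hat M_k^C-M_k]\bigr|=2\binom nk4^{-n}\Bigl|\sum_xp_xT_n(1-2p_x)\Bigr|\le2\binom nk4^{-n}.$$

**Arbitrary estimators.** Give one class probability $t$, and give $s$ further classes probability $(1-t)/s$ each. The expectation of any estimator is a polynomial in $t$ of degree at most $n$. Its bias therefore has degree at most $N$, with $t^N$-coefficient $\pm\binom nk(1+(-1)^Ns^{-n})$.

By Chebyshev's theorem, a monic polynomial of degree $N$ has supremum norm at least $2\cdot4^{-N}$ on $[0,1]$. Letting $s\to\infty$ gives the lower bound $\frac12\binom nk4^{-n}$.

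Appendix B proves the sharp lower bound for affine formulas, which completes the proof of Theorem 1.3.

## 4 Numerical Comparison

The table evaluates the worst-case bounds for $k=0$, rounded outward.

| Formula | Remainder | $n=10$ | $n=100$ |
|---|---|---|---|
| Lee–Böhme | $1$ | $1$ | $1$ |
| Linear (Theorem 1.3) | $\le2\cdot4^{-n}$ | $2.0\cdot10^{-6}$ | $1.3\cdot10^{-60}$ |
| Newton's identities | $\le1/n!$ | $2.8\cdot10^{-7}$ | $1.1\cdot10^{-158}$ |
| Closed form (Theorem 1.2) | $\le n^{-n}$ | $10^{-10}$ | $10^{-200}$ |
| Optimal (Theorem 1.1) | upper bound | $1.7\cdot10^{-13}$ | $4.4\cdot10^{-231}$ |
| Any formula | lower bound | $3.7\cdot10^{-14}$ | $2.9\cdot10^{-231}$ |

## 5 Discussion

**Determination versus estimation.** Like Eqn. (1), Theorems 1.1 and 1.2 concern *expected* frequencies. By Theorem 1.3, their accuracy cannot carry over to the bias of an estimator computed from one sample. The estimator $\hat M_k^C$ improves on $L_k(\Phi)$ in worst-case bias, not on every distribution. We make no claim about mean squared error.

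**The second-order term.** The ratio of $\varepsilon_{n,k}$ to $\binom nk(2n+2)^{-n}$ exceeds $1$ and is at most $1+4/\sqrt n+O(1/n)$. We have not determined the exact order of the excess.

## Appendix A. Proof of Lemma 2.1

Scale the extremal pair so that $\sigma=1$ and $\gamma=\Delta:=\Delta_n(S)>0$.

**Step 1: No shared values.** If a positive value occurred in both $p$ and $q$, replacing one copy in each by zero would keep the gap and lower the mass. This would contradict extremality.

List the positive coordinates of both vectors as $z_a$, with sign $s_a=1$ for $p$ and $s_a=-1$ for $q$. Let $Z$ be the set of their values, and let $m_z$ be the multiplicity of $z\in Z$. The only possible atom of $\mu$ outside $Z$ is $0$. So $\mu$ changes sign at least $n$ times on $Z$, and $|Z|\ge N$.

**Step 2: Optimality conditions.** The function

$$F=\sum_as_az_a^N-\Delta\Bigl(\tfrac12\sum_az_a\Bigr)^N$$

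is nonpositive on positive vectors satisfying $\sum_as_az_a^j=0$ for $1\le j\le n$. It vanishes at our pair. Since $|Z|\ge n$, the constraint gradients are independent by the Vandermonde determinant.

Lagrange multipliers therefore give a monic polynomial $Q$ of degree $N$, with $Q(0)=0$, such that

$$\mathcal L=\sum_as_aQ(z_a)-\Delta\Bigl(\tfrac12\sum_az_a\Bigr)^N$$

is stationary and has a negative semidefinite Hessian on the tangent space of the constraints.

Put $H=2Q'/(N\Delta)$, which has degree $n$, and put $G=H^2-1$. Stationarity says that $H(z_a)=s_a$. Thus $G(z_a)=0$ and $G'(z_a)=2s_aH'(z_a)$.

Suppose $\sum_aw_az_a^j=0$ for $0\le j\le n$. Then $v_a=s_aw_a$ is a tangent vector, and $\sum_av_a=\sum_aw_aH(z_a)=0$. The second term of $\mathcal L$ contributes nothing to the Hessian in this direction, so

$$\sum_aG'(z_a)w_a^2\le0.\tag{13}$$

Taking $w=(1,-1)$ on two equal coordinates shows that

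$$m_z\ge2\ \Longrightarrow\ G'(z)\le0.\tag{14}$$

**Step 3: Signs.** Split $Z$ into maximal runs of consecutive values of equal sign. There are at least $N$ runs, and $H$ has a zero between any two consecutive runs. Hence there are exactly $N$ runs $B_1<\dots<B_N$, and all $n$ zeros of $H$ are real and lie to the right of $B_1$. To the left of these zeros, $G'<0$. Therefore $B_1$ is a single point $x_1$, and $G'(x_1)<0$.

Put $D_i=\mu(B_i\cup\dots\cup B_N)$ and $D_{N+1}=0$. The function $D$ starts at $D_1$ and moves monotonically from $D_i$ to $D_{i+1}$ across $B_i$. Since $D$ has at least $n$ sign changes, the integers $D_1,\dots,D_N$ must be nonzero and alternate in sign. In particular, $m_{x_1}=|D_1|+|D_2|\ge2$.

**Step 4: Every run is a single point.** Suppose $|Z|\ge n+2$. Choose a set $Y\subseteq Z$ of size $n+2$ containing $x_1$, and let $\omega(t)=\prod_{z\in Y}(t-z)$. By Lagrange interpolation,

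$$\sum_{z\in Y}\frac{R(z)}{\omega'(z)}=0\quad\text{whenever }\deg R\le n.\tag{15}$$

Since $G$ vanishes on $Y$, the quotient $G/\omega$ is a polynomial of degree $n-2$. Its value at $z\in Y$ is $G'(z)/\omega'(z)$. So Eqn. (15) gives $\sum_{z\in Y}G'(z)/\omega'(z)^2=0$.

Set $w_a=1/(m_z\omega'(z))$ if $z_a=z\in Y$, and $w_a=0$ otherwise. By Eqn. (15), this vector is admissible in Eqn. (13). However,

$$\sum_aG'(z_a)w_a^2=\sum_{z\in Y}\frac{G'(z)}{m_z\,\omega'(z)^2}=\sum_{z\in Y}\Bigl(\frac1{m_z}-1\Bigr)\frac{G'(z)}{\omega'(z)^2}>0.$$

Indeed, every term of the last sum is nonnegative by Eqn. (14), and the term at $x_1$ is positive by Step 3. This contradiction shows that $|Z|=N$. Finally, $\mu(\{0\})=-D_1\ne0$. Part (a) follows with $d_i=|D_i|$.

**Step 5: Part (b).** Suppose the padded Chebyshev pair were extremal. Scale it to mass $1$ and let $H$ be as in Step 2. The pair has $2N-1$ positive coordinates, so

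$$0=\int H\,d\mu=2N-1+(-1)^NH(0).$$

Thus $|H(0)|=2N-1>1$.

Since $S>N$, both vectors have a zero coordinate. In the vector whose sign is that of $H(0)$, raise one such coordinate to a small $\eta>0$. By the implicit function theorem, we can restore the constraints by moving the positive coordinates by $O(\eta)$. Including the new coordinate in $F$ and $\mathcal L$, we obtain

$$F=\mathcal L=\tfrac{N\Delta}2\bigl(|H(0)|-1\bigr)\eta+O(\eta^2)>0.$$

This contradicts the definition of $\Delta$. ∎

## Appendix B. The Sharp Constant for Affine Formulas

Let $d\alpha=dt/(\pi\sqrt{t(1-t)})$ on $[0,1]$. Recall that $\int\log t\,d\alpha=-\log4$. We use two published results.

- **Bernstein (1930, 1931).** If $W>0$ is continuous on $[0,1]$, then as $N\to\infty$,
$$4^N\min_{Q\text{ monic},\ \deg Q=N}\|Q/W\|_\infty\ \longrightarrow\ 2\exp\Bigl(-\int\log W\,d\alpha\Bigr).$$
- **Pitman and Yor (1997).** A size-biased pick from the random probability sequence $(\xi_i)$ with law $\mathrm{PD}(\frac12,0)$ has law $\alpha$. That is, $\mathbb E\sum_iw(\xi_i)=\int w(t)\,t^{-1}d\alpha$ for measurable $w\ge0$.

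Since $\sum_xp_x=1$, the remainder of any affine formula is $\pm\binom nk\sum_xQ_n(p_x)$, where $Q_n$ is monic of degree $N$ and $Q_n(0)=0$. Put

$$\Lambda_n=4^N\sup_p\Bigl|\sum_xQ_n(p_x)\Bigr|.$$

As $8\cdot4^{-N}=2\cdot4^{-n}$, it suffices to show that $\Lambda\ge8$ whenever $\Lambda_n\to\Lambda<\infty$ along a subsequence.

**An envelope.** Let $\beta_n=4^NQ_n'(0)$ and $h_n(t)=4^NQ_n(t)-\beta_nt$. Take finitely many $t_i\ge0$ with $\sum_it_i\le1$. Spreading the leftover probability equally over more and more classes gives

$$\Bigl|\beta_n+\sum_ih_n(t_i)\Bigr|\le\Lambda_n.$$

Define the nonnegative, nondecreasing functions $u_n(t)=\max_{[0,t]}h_n$ and $v_n(t)=\max_{[0,t]}(-h_n)$. Applying the last inequality at the points where these maxima are attained gives

$$\sum_iu_n(t_i)\le\Lambda_n-\beta_n,\qquad\sum_iv_n(t_i)\le\Lambda_n+\beta_n.$$

In particular, $u_n+v_n\le2\Lambda_n$. By Helly's selection theorem, we may assume that $u_n\to u$ and $v_n\to v$ pointwise.

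The function $w=(u+v)/2$ satisfies $\sum_iw(t_i)\le\Lambda$ for all finite families with $\sum_i t_i\le1$, and hence for countable ones. The Pitman–Yor identity gives $\int w(t)\,t^{-1}d\alpha\le\Lambda$. By Jensen's inequality,

$$\exp\int\log w\,d\alpha\le\Lambda/4.\tag{16}$$

**The envelope cannot be small.** Extend the monotone functions above as constants beyond $1$. For $\eta>0$, write $g^\eta(t)=\eta^{-1}\int_t^{t+\eta}g$. Then $-v_n^\eta\le h_n\le u_n^\eta$ on $[0,1]$. By dominated convergence, $u_n^\eta\to u^\eta$ and $v_n^\eta\to v^\eta$ uniformly.

Choose a polynomial $R$ within $\eta$ of the continuous function $(u^\eta-v^\eta)/2$. For large $n$ in the subsequence,

$$|h_n-R|\le w^\eta+2\eta\quad\text{on }[0,1],$$

and $4^{-N}(h_n-R)$ is monic of degree $N$. Bernstein's theorem with $W=w^\eta+2\eta$ yields

$$\int\log(w^\eta+2\eta)\,d\alpha\ge\log2.$$

As $\eta\downarrow0$, the bounded functions $w^\eta+2\eta$ decrease to $w$ outside a countable set. Monotone convergence gives $\int\log w\,d\alpha\ge\log2$. Together with Eqn. (16), this shows that $\Lambda\ge8$. ∎
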